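\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\cI{\mathcal{I}}
\def\cO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\cZ{\mathcal{Z}}
\def\cR{\mathcal{R}}
\def\hd{\widehat\delta}

\title{DOD without mixing: The minimax margin for outlier detection with distance of distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Lee and Jeon showed that the distance of distances (DOD) separates outliers from inliers in high dimensions when the features have bounded fourth moments and are mixing. We determine what can be achieved when the dependence among features is arbitrary. Suppose that the inliers are i.i.d.\ with bounded $r$th moments, $r>2$, and that at most $K$ of the $n$ observations are outliers, independent of the inliers. Measure separation by the population DOD built from the $\ell_q$ distance, with $q$ finite and $1\le q\le r$. When $n/K$ is large and the dimension is at least a constant times $\log(n/K)$, the smallest detectable separation has exact order
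\[
\{\log(n/K)\}^{-\min(1/2,\;2/q-1/r)}.
\]
A nearest-neighbor rule on the DOD matrix attains this order in every dimension. Below it, no procedure does appreciably better in the worst case than flagging observations at random. For Euclidean distances, a margin $\gamma$ therefore requires $K\exp\{\Theta(\gamma^{-2})\}$ observations, however large the dimension is. Under fourth moments, the $\ell_q$ distance keeps the Euclidean exponent exactly up to $q=8/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When each observation has thousands of features, an unusual observation can be recognized by how it relates to the rest of the sample. \citet{lee2025} build an outlier detector on this idea. They compare two observations through their distances to all the others, using the \textit{distance of distances} (DOD) of \citet{terada2013}. With the sample size $n$ fixed and the dimension $p$ growing, they prove that a margin opens between outliers and inliers. Their assumptions follow \citet{hall2005}: bounded fourth moments (H1), convergence of average means and variances (H2)--(H4), and mixing of the features (H5). Mixing makes all inliers collapse to one point in the DOD geometry, and a pervasive factor or a few subpopulations can prevent this. Among their open directions, \citet{lee2025} list finite-dimensional results under weaker assumptions and the use of other dissimilarities.

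The classical way to handle heterogeneous inliers is to score each observation by the distance to its $K$th nearest neighbor \citep{ramaswamy2000}. \citet{gu2019} analyze such scores when the outliers are separated from the support of the inliers, with guarantees that involve an intrinsic dimension. Some such dependence is unavoidable. If separation is measured by the Euclidean distance itself, the required sample size can be exponential in $p$ (Remark~\ref{rem:lower}).

Dimension-free results exist in neighboring areas. \citet{lovasz2010} compare the vertices of a graph through their rows in the adjacency matrix, and bound the packing numbers of this distance under a Vapnik--Chervonenkis (VC) condition. \citet{gurvits2001} and \citet{mendelson2004} bound the shattering dimension of linear functionals. For balls with a margin, \citet{ashlagi2026} show that general metric spaces admit no such bound when the margin is small. The work closest to ours technically is \citet{ivanov2026}, which gives dimension-free VC bounds for balls with a margin in $L_q$. There, the size of the data and the distances are measured in the same norm. Under a moment condition such as (H1) they are measured in different norms, and we show that this changes the exponent.

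We keep the DOD matrix and the moment condition, and drop (H2)--(H5). Let the inliers be i.i.d.\ with bounded $r$th moments, let at most $K$ observations be outliers independent of them, and let the distance be $\ell_q$. Throughout,
\begin{equation}\label{eq:a}
1\le q<\infty,\qquad 2<r\le\infty,\qquad q\le r,\qquad a=\min\Big\{\frac12,\ \frac2q-\frac1r\Big\}.
\end{equation}

We make three contributions. First, we show that the unit ball of $\ell_r$ holds at most $\exp(C\gamma^{-1/a})$ points that are $\gamma$ apart in DOD. This holds in every dimension, provided the reference points obey a moment bound, and it is attained in high dimensions. Second, we deduce that a nearest-neighbor rule on the DOD matrix detects outliers whose population DOD separation is $C\{\log(n/K)\}^{-a}$, once $n/K$ is large. Third, we prove that this order cannot be improved when $p\ge C\log(n/K)$, even by procedures that see all the coordinates. For $r=4$, the exponent changes at $q=8/3$. To our knowledge, both the minimax margin and the exponent $2/q-1/r$ for $r>q$ are new.

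Section~\ref{sec:stat} defines the statistic and states its properties. Section~\ref{sec:proc} gives the detection procedure and the lower bound, and Section~\ref{sec:con} concludes. The proofs are in the supplementary material.

\section{Proposed statistic and theoretical properties}\label{sec:stat}

\subsection{Proposed statistic}

All norms on $\bbR^p$ are normalized: $\|\x\|_q=(p^{-1}\sum_k|x_k|^q)^{1/q}$ and $\|\x\|_\infty=\max_k|x_k|$. Thus $\|\x\|_q$ is nondecreasing in $q$. For observations $\x_1,\dots,\x_n$, put
\[
\hd_{ij}=\Big\{\frac1n\sum_{k\ne i,j}\big(\|\x_i-\x_k\|_q-\|\x_j-\x_k\|_q\big)^2\Big\}^{1/2}.
\]
For $q=2$, this is the DOD matrix of \citet{lee2025} divided by $\sqrt{np}$. Its counterpart for a reference distribution $Q$ is the pseudometric
\[
\delta_Q(\x,\y)=\Big\{\int\big(\|\x-\z\|_q-\|\y-\z\|_q\big)^2\,dQ(\z)\Big\}^{1/2}.
\]

The statistic $t_i^{\rm(D)}$ of \citet{lee2025} is the distance from row $i$ of the DOD matrix to the vector of column medians. Without mixing, its margin can be reversed. Take $q=2$. Let the inliers be uniform on the vertices of an equilateral triangle of side $1$, and place one outlier at distance $4/3$ from every vertex. Inliers at the same vertex have $\hd_{ij}=0$. As $n\to\infty$, inliers at different vertices have $\hd_{ij}^2\to2/3$. For the outlier and an inlier,
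\[
\hd_{ij}^2\to\tfrac13\big(\tfrac43\big)^2+\tfrac23\big(\tfrac13\big)^2=\tfrac23 .
\]
Every column median of $\hd$ tends to $\sqrt{2/3}$. Hence $t_i^{\rm(D)}/(n\sqrt p)$ tends to $\sqrt2/3$ for each inlier and to $0$ for the outlier.

In this example the DOD matrix still identifies the outlier, as the only observation with no close neighbor. Given an upper bound $K$ on the number of outliers, we therefore use
\[
t_i^{(K)}=\text{the $K$th smallest of }\ \hd_{ij},\ j\ne i .
\]
This is the score of \citet{ramaswamy2000}, applied to the DOD matrix.

\subsection{Theoretical properties}

Let $\cI$ and $\cO$ be the unknown, nonrandom index sets of inliers and outliers, and let $n_{\rm out}=|\cO|$. We assume $1\le K\le n/4$ and $0<\gamma\le1$, and write $L=\log(n/K)$. The positive constants $c$ and $C$ depend only on $q$ and $r$, and may change from line to line. We use the following conditions.

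\begin{enumerate}[label=(C\arabic*)]
\item\label{c:mom} The inliers are i.i.d.\ from a law $P$ on $\bbR^p$ under which every coordinate has $L^r$ norm at most $1$.
\item\label{c:out} We have $n_{\rm out}\le K$, and the collection of outliers is independent of the inliers.
\item\label{c:sep} Almost surely, $\delta_P(\x_i,\x_j)\ge\gamma$ for all $i\in\cO$ and $j\in\cI$.
\end{enumerate}

For $r=4$, Condition \ref{c:mom} is (H1) for the inliers, after a change of scale. The features may be dependent in any way. The outliers need not have moments or be independent of one another.

Condition \ref{c:sep} is no stronger than a margin for the population form of $t_i^{\rm(D)}$. That form is $T(\x)=\|\delta_P(\x,\cdot)-m\|_{L^2(P)}$, where $m$ is the median profile, and the triangle inequality gives $|T(\x)-T(\y)|\le\delta_P(\x,\y)$.

Our first theorem counts how many points can be far apart in DOD. Let $N_Q(\gamma)$ be the largest size of a subset of $B_r=\{\x\in\bbR^p:\|\x\|_r\le1\}$ whose distinct points satisfy $\delta_Q\ge\gamma$.

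\begin{theorem}\label{th:pack}
Assume \eqref{eq:a}. Let $\mathcal Q$ be the set of finitely supported laws $Q$ on $\bbR^p$ with $\int\|\z\|_r^2\,dQ\le1$.
\begin{enumerate}[label=(\roman*)]
\item For every $p$, every $Q\in\mathcal Q$ and every $\gamma>0$, we have $\log N_Q(\gamma)\le C\gamma^{-1/a}$.
\item If $\gamma\le c$ and $p\ge C\gamma^{-1/a}$, then some $Q\in\mathcal Q$ has $\log N_Q(\gamma)\ge c\gamma^{-1/a}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Transition at $q=8/3$]
The exponent $1/a$ equals $2$ exactly when $2/q\ge1/2+1/r$. Under fourth moments,
\[
\frac1a=\begin{cases}2,&1\le q\le 8/3,\\ 4q/(8-q),&8/3\le q\le4.\end{cases}
\]
For bounded features it is $\max(2,q/2)$. For $r=q$ it is $q$, and in this case our shattering bound overlaps with \citet{ivanov2026}. Thus, for $q=3$, a bound that uses only the $\ell_3$ size of the data cannot have exponent below $3$, while the true exponent under (H1) is $12/5$. For $q\le2$, part (i) can also be derived from Schoenberg's embedding and Sudakov's inequality. The main new case is $2<q<r$.
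\end{remark}

By Theorem~\ref{th:pack}, most inliers in a large sample have close DOD neighbors, whatever their distribution. This yields a margin.

\begin{theorem}\label{th:margin}
Assume \eqref{eq:a}, \ref{c:mom} and \ref{c:out}. Let $\kappa=4$ if $r\ge4$, and $\kappa=2r/(r-2)$ otherwise. The following hold in every dimension $p$.
\begin{enumerate}[label=(\roman*)]
\item For every inlier $i$,
\[
\Pr\{t_i^{(K)}\ge\gamma/2\}\le C\gamma^{-2}L^{-2a}.
\]
\item For the outliers,
\[
\Pr\Big\{\min_{i\in\cO,\,j\in\cI}\delta_P(\x_i,\x_j)\ge\gamma\ \text{ and }\ \min_{i\in\cO}t_i^{(K)}<\gamma/2\Big\}\le n^2\exp(-cn\gamma^\kappa).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The Mixing Case]
The statistic keeps the guarantee of \citet{lee2025}. Under their model, with $q=2$, $n$ fixed and $p\to\infty$, the proof of their Theorem~1 gives the limits of $\hd_{ij}$ in probability. They are $0$ within each group and $\gamma_{\rm D}/\sqrt n$ between the groups, where $\gamma_{\rm D}$ is their margin. If $n_{\rm out}\le K\le n/4$, it follows that $\sqrt n\,t_i^{(K)}$ tends to $0$ for inliers and to $\gamma_{\rm D}$ for outliers.
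\end{remark}

\section{Proposed detection procedure and its optimality}\label{sec:proc}

\subsection{Detection via ranking}

A procedure is any rule, possibly randomized, that maps the data to a set $\widehat\cO$ of declared outliers. Its true and false positive rates are
\[
{\rm TPR}=\frac{\E|\widehat\cO\cap\cO|}{|\cO|},\qquad {\rm FPR}=\frac{\E|\widehat\cO\cap\cI|}{|\cI|},
\]
where TPR is defined only when $\cO$ is nonempty. We do not ask for family-wise control, which \ref{c:mom} does not allow. An isolated inlier atom of mass $1/n$ appears exactly once with probability at least $1/e$, and it then cannot be told from an outlier.

Algorithm~\ref{alg:rank} ranks the statistics. It needs no knowledge of $\gamma$, $r$ or the scale of the data.

\begin{algorithm}[h]
\caption{Outlier Detection via DOD Neighbors}\label{alg:rank}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Data $\x_1,\dots,\x_n$, exponent $q$, bound $K$, level $\alpha\in(0,1/2)$.
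\State Compute the matrix $(\hd_{ij})$ and the statistics $t_1^{(K)},\dots,t_n^{(K)}$.
\State Let $\widehat\cO$ index the $\lfloor\alpha(n-K)\rfloor$ largest statistics, breaking ties arbitrarily.
\State \textbf{Return} $\widehat\cO$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Assume \eqref{eq:a}, \ref{c:mom}--\ref{c:sep} and $n\ge6K/\alpha$. In every dimension, Algorithm~\ref{alg:rank} has ${\rm FPR}\le\alpha$ and
\[
\Pr\{\cO\not\subseteq\widehat\cO\}\le C\alpha^{-1}\gamma^{-2}L^{-2a}+n^2\exp(-cn\gamma^\kappa).
\]
\end{corollary}

\subsection{A lower bound for all procedures}

The margin required by Corollary~\ref{cor:alg} decreases only logarithmically in $n/K$. The next theorem shows that no other method avoids this.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:a}. Let $0<\eta<1$ and $L_\eta=\log\{n/(\eta K)\}$. Suppose that
\[
p\ge CL_\eta\qquad\text{and}\qquad\gamma\le c\sqrt\eta\,L_\eta^{-a}.
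\]
Then there is a law $P_0$ satisfying \ref{c:mom} with the following property. If a procedure has ${\rm TPR}\ge\pi$ in every model satisfying \ref{c:mom}--\ref{c:sep} with $n_{\rm out}\ge1$, then it has ${\rm FPR}\ge(1-\eta)\pi$ on an outlier-free sample from $P_0$.
\end{theorem}

Flagging each observation at random with probability $\pi$ gives ${\rm TPR}={\rm FPR}=\pi$. In the range of Theorem~\ref{th:lower}, looking at the data improves on this by at most the factor $1-\eta$.

Fix $\alpha\in(0,1/2)$. Define the \textit{minimax margin} $\gamma^*(n,p,K)$ as the infimum of those $\gamma$ for which some procedure has ${\rm FPR}\le\alpha$ and ${\rm TPR}\ge1-\alpha$ in every model satisfying \ref{c:mom}--\ref{c:sep}.

\begin{corollary}\label{cor:minimax}
Assume \eqref{eq:a}. There are positive constants $c_\alpha$, $C_\alpha$ and $n_\alpha$, depending only on $\alpha$, $q$ and $r$, such that
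\[
c_\alpha\{\log(n/K)\}^{-a}\le\gamma^*(n,p,K)\le C_\alpha\{\log(n/K)\}^{-a}
\]
whenever $n/K\ge n_\alpha$ and $p\ge C_\alpha\log(n/K)$. Algorithm~\ref{alg:rank} attains the upper bound.
\end{corollary}

\begin{remark}[The Price of Dropping Mixing]\label{rem:lower}
Take $q=2$ and $r=4$. With $n$ fixed and $p\to\infty$, the laws used for Theorem~\ref{th:lower} repeat a fixed number of bounded coordinates in equal blocks. They satisfy (H1)--(H4), so the lower bound is due to the loss of (H5) alone. By Corollary~\ref{cor:minimax}, a small margin $\gamma$ then costs $K\exp\{\Theta(\gamma^{-2})\}$ observations.

This cost is free of $p$ because separation is measured by DOD. Use the first construction of Section~\ref{s:code} with $p/2<d\le p$. Its points are at mutual distance at least $1/2$ in $\|\cdot\|_2$, and the argument of Section~\ref{s:lower} applies until $n/K$ is exponential in $p$. So a constant Euclidean separation from the support cannot be detected with a sample size free of $p$.
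\end{remark}

\section{Conclusion}\label{sec:con}

For i.i.d.\ inliers, a moment bound is enough to detect DOD-separated outliers with a sample size that does not depend on the dimension. In high dimensions that sample size must be exponential in $\gamma^{-1/a}$, and a nearest-neighbor rule attains it up to the constant in the exponent. These are worst-case statements, and each $\ell_q$ distance is judged by the separation that it defines. They do not predict performance on a particular dataset. The sharp constants, the range $p\ll\log(n/K)$, and dependence conditions between mixing and none remain to be studied.

\clearpage
\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Theorem \ref{th:pack}(i)}

A set $S$ is \textit{$\varepsilon$-shattered} by a class $F$ of real functions if there is a level function $h$ on $S$ with the following property. For every partition $S=S_-\cup S_+$, some $f\in F$ has $f\le h$ on $S_-$ and $f\ge h+\varepsilon$ on $S_+$. Let $v(F,\varepsilon)$ be the largest size of such a set. Let $D(F,\varepsilon)$ be the logarithm of the largest size of a subset of $F$ that is $\varepsilon$-separated in $L^2(\mu)$ for some finitely supported law $\mu$. We use one result from the literature.

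\begin{lemma}[{\citealp[Theorem 1.3]{rudelson2006}}]\label{lem:rv}
Suppose that, for some $\tau>1$, $v(F,\tau\varepsilon)\le v(F,\varepsilon)/2$ for all $\varepsilon>0$. Then $D(F,\varepsilon)\le C_\tau v(F,c_0\varepsilon)$ for all $\varepsilon>0$, where $c_0>0$ is absolute and $C_\tau$ depends only on $\tau$.
\end{lemma}

The proof has three steps. We bound a Rademacher average of $q$th powers of distances, deduce a bound on $v$, and apply Lemma~\ref{lem:rv}. Bounding shattered sets by Rademacher averages is a standard device \citep{gurvits2001}. The exponent $a$ comes from rescaling at the smallest shattering level.

\medskip\noindent\textbf{Step 1: A Rademacher bound.}

\begin{lemma}\label{lem:rad}
Let $\bu_1,\dots,\bu_m\in\bbR^p$, let $\theta_1,\dots,\theta_m>0$, and let $\xi_1,\dots,\xi_m$ be independent uniform signs. Put $\Theta=(\sum_i\theta_i^2)^{1/2}$ and
\[
\cR=\E\sup_{\|\bv\|_q\le1}\Big|\sum_i\xi_i\theta_i\big(\|\bv-\bu_i\|_q^q-\|\bu_i\|_q^q\big)\Big|.
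\]
\begin{enumerate}[label=(\roman*)]
\item If $q>1$, then $\cR\le C(\Theta+\|A\|_{q'})$, where $q'=q/(q-1)$ and $A\in\bbR^p$ has entries $A_k=(\sum_i\theta_i^2|u_{ik}|^{2(q-1)})^{1/2}$.
\item If $q=1$, then $\cR\le\Theta+\sqrt m+8m^{-1/2}\sum_i\theta_i^2\|\bu_i\|_1$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
Define
\[
W_k(s)=\sum_i\xi_i\theta_i\big(|s-u_{ik}|^q-|s|^q-|u_{ik}|^q\big),
\]
so that $W_k(0)=0$. The sum in $\cR$ equals $p^{-1}\sum_kW_k(v_k)+\|\bv\|_q^q\sum_i\xi_i\theta_i$. The second term contributes at most $\Theta$ to $\cR$.

(i) Put $\lambda=\Theta+\|A\|_{q'}$ and $T_k=(A_k/\lambda)^{1/(q-1)}$. Then $\|T\|_q\le1$. If $T_k=0$ then $W_k$ vanishes identically, so consider $k$ with $T_k>0$. Let $\sigma_k(s)^2=\E W_k'(s)^2$ and $\beta=\min(1,q-1)$. We claim that
\begin{equation}\label{eq:sigma}
\sigma_k(s)\le C\lambda T_k^\beta(T_k+|s|)^{q-1-\beta}.
\end{equation}
For $q\le2$, the derivative of $|s-u|^q-|s|^q$ is at most $C|u|^{q-1}$ in absolute value. Hence $\sigma_k(s)\le CA_k=C\lambda T_k^{q-1}$, which is \eqref{eq:sigma}. For $q>2$, the derivative is at most $C(|u|^{q-1}+|s|^{q-2}|u|)$. H\"older's inequality with weights $\theta_i^2$ gives
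\[
\Big(\sum_i\theta_i^2u_{ik}^2\Big)^{1/2}\le\Theta^{(q-2)/(q-1)}A_k^{1/(q-1)}\le\lambda T_k .
\]
Hence $\sigma_k(s)\le C\lambda(T_k^{q-1}+T_k|s|^{q-2})$, and \eqref{eq:sigma} follows.

Put $\psi_k(s)=\lambda(T_k+|s|)^{q-1}$ and $\ell=(q+1)/\beta$. Since $|W_k'|\le\psi_k+|W_k'|^\ell\psi_k^{1-\ell}$, integration gives, for every real $v$,
\[
|W_k(v)|\le\lambda(T_k+|v|)^q+Y_k,\qquad Y_k=\int_{\bbR}|W_k'(s)|^\ell\psi_k(s)^{1-\ell}\,ds .
\]
Khintchine's inequality gives $\E|W_k'(s)|^\ell\le C\sigma_k(s)^\ell$. By \eqref{eq:sigma},
\[
\E Y_k\le C\lambda T_k^{q+1}\int_{\bbR}(T_k+|s|)^{-2}\,ds\le C\lambda T_k^q .
\]
Now average over $k$. Since $\|T\|_q\le1$ and $\|\bv\|_q\le1$, we obtain $\cR\le\Theta+2^q\lambda+C\lambda$.

(ii) Almost everywhere, the derivative of $|s-u|-|s|$ is at most $2$ in absolute value, and it vanishes for $|s|>|u|$. Thus $\E\int W_k'(s)^2\,ds\le8\sum_i\theta_i^2|u_{ik}|$. From $|W_k'|\le\sqrt m+(W_k')^2/\sqrt m$ we get
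\[
|W_k(v)|\le\sqrt m\,|v|+m^{-1/2}\int_{\bbR}W_k'(s)^2\,ds .
\]
Averaging over $k$ proves the claim. \hfill$\square$

\medskip\noindent\textbf{Step 2: The shattering dimension.}
Put $w(\z)=1+\|\z\|_r$ and
\[
F=\{f_\x:\x\in B_r\},\qquad f_\x(\z)=\|\x-\z\|_q/w(\z).
\]
We prove that
\begin{equation}\label{eq:fat}
v(F,\varepsilon)\le C\varepsilon^{-1/a}\qquad\text{for all }\varepsilon>0 .
\end{equation}
The functions take values in $[0,1]$, so $v(F,\varepsilon)=0$ for $\varepsilon>1$. It therefore suffices to show that $m\le C\varepsilon^{-1/a}$ whenever $\{\z_0,\dots,\z_m\}$ is $\varepsilon$-shattered and $m\ge1$.

Write $w_i=w(\z_i)$. There are levels $h_i\ge0$ such that each sign pattern $(\xi_0,\dots,\xi_m)$ is realized by some $\x\in B_r$, in the sense that
\[
\|\x-\z_i\|_q\le h_i\ \text{ if }\xi_i=-1,\qquad\|\x-\z_i\|_q\ge h_i+\varepsilon w_i\ \text{ if }\xi_i=1 .
\]
Relabel so that $h_0$ is the smallest level, and keep only the patterns with $\xi_0=-1$. Let $\x_\xi$ realize $\xi\in\{-1,1\}^m$, and let $\x_-$ be the point chosen for the pattern with all signs negative. The points $\x_\xi$ are distinct and lie within $h_0$ of $\z_0$, so $h_0>0$. With $\rho=\min(1,h_0)$, we have $\|\x_\xi-\x_-\|_q\le2\rho$. Define
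\[
\bv_\xi=\frac{\x_\xi-\x_-}{2\rho},\qquad\bu_i=\frac{\z_i-\x_-}{2\rho},\qquad H_i=\frac{h_i}{2\rho},\qquad\theta_i=\frac{H_i^{1-q}}{w_i}\qquad(1\le i\le m).
\]
Then
\begin{equation}\label{eq:local}
\|\bv_\xi\|_q\le1,\quad H_i\ge\tfrac12,\quad\|\bu_i\|_q\le H_i,\quad\|\bu_i\|_r\le\frac{w_i}{2\rho},\quad\Theta\le2^{q-1}\sqrt m .
\end{equation}
If $\xi_i=-1$, then $\theta_i\|\bv_\xi-\bu_i\|_q^q\le\theta_iH_i^q$. If $\xi_i=1$, the same quantity is at least
\[
\theta_i\Big(H_i+\frac{\varepsilon w_i}{2\rho}\Big)^q\ge\theta_iH_i^q+\frac{\varepsilon}{2\rho}.
\]
Taking $\bv=\bv_\xi$ in the definition of $\cR$ and averaging over $\xi$ gives
\begin{equation}\label{eq:Rlow}
\cR\ge\frac{m\varepsilon}{4\rho}.
\end{equation}

We next show that $\cR\le Cm^{1-a}/\rho$. For $q>1$, let $g_i\in\bbR^p$ have entries $g_{ik}=\theta_i|u_{ik}|^{q-1}$, so that $A_k^2=\sum_ig_{ik}^2$. We use \eqref{eq:local} in each of three cases.

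\begin{enumerate}
\item \textbf{If $q=1$:} We have $\theta_i^2\|\bu_i\|_1\le1/(2\rho)$. Lemma~\ref{lem:rad}(ii) gives $\cR\le6\sqrt m/\rho$.

\item \textbf{If $1<q\le2$:} We have $\|g_i\|_{q'}=\theta_i\|\bu_i\|_q^{q-1}\le1$. Since $q'\ge2$, the triangle inequality for $\|\cdot\|_{q'/2}$ gives $\|A\|_{q'}\le\sqrt m$.

\item \textbf{If $q>2$:} Put $b=1/(1-a)$. Since $1/q\le a\le1/2$, we have $q'\le b\le2$. Since $a\le2/q-1/r$, we have $1/b\ge(q-2)/q+1/r$. H\"older's inequality now gives
\[
\|g_i\|_b\le\theta_i\|\bu_i\|_q^{q-2}\|\bu_i\|_r\le\frac1{2\rho H_i}\le\frac1\rho .
\]
Because $b\le2$, we have $A_k^b\le\sum_ig_{ik}^b$. Therefore
\[
\|A\|_{q'}\le\|A\|_b\le\Big(\sum_i\|g_i\|_b^b\Big)^{1/b}\le\frac{m^{1-a}}\rho .
\]
\end{enumerate}
As $\sqrt m\le m^{1-a}/\rho$, Lemma~\ref{lem:rad} yields $\cR\le Cm^{1-a}/\rho$ in all cases. On comparing with \eqref{eq:Rlow}, the factor $\rho$ cancels and $m^a\le C/\varepsilon$. This proves \eqref{eq:fat}.

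\medskip\noindent\textbf{Step 3: Packing.}
Write \eqref{eq:fat} as $v(F,\varepsilon)\le J(\varepsilon):=\lfloor(C_0/\varepsilon)^{1/a}\rfloor$. To obtain the regularity required by Lemma~\ref{lem:rv}, add a disjoint copy of $\{1,2,\dots\}$ to the domain. Let $F'$ consist of all extensions of members of $F$ with $0\le f(j)\le C_0j^{-a}$ for every $j$. Then $v(F',\varepsilon)=v(F,\varepsilon)+J(\varepsilon)$, which lies between $J(\varepsilon)$ and $2J(\varepsilon)$. Since $J(4^a\varepsilon)\le J(\varepsilon)/4$, Lemma~\ref{lem:rv} applies to $F'$ with $\tau=4^a$. Hence
\[
D(F,\varepsilon)\le D(F',\varepsilon)\le C\varepsilon^{-1/a}.
\]

For $Q\in\mathcal Q$ we have $\int w^2\,dQ\le4$. Let $\mu$ be the law proportional to $w^2\,dQ$. Then $\delta_Q(\x,\y)\le2\|f_\x-f_\y\|_{L^2(\mu)}$, and so $\log N_Q(\gamma)\le D(F,\gamma/2)\le C\gamma^{-1/a}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:pack}(ii)}\label{s:code}

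We prove a slightly stronger statement, which Theorem~\ref{th:lower} also needs.

\begin{lemma}\label{lem:code}
Let $d\ge2$ be a power of two, and let $p\ge d$. There are disjoint finite sets $\cC\subset[-1,1]^p$ and $\cZ\subset\bbR^p$ with the following properties. We have $|\cC|\ge e^{d/8}-d$. The uniform law $Q$ on $\cZ$ satisfies the moment bound in \ref{c:mom}. Finally,
\[
\delta_Q(\x,\y)\ge cd^{-a}\qquad\text{for all }\x\in\cC\text{ and }\y\in(\cC\cup\cZ)\setminus\{\x\}.
\]
\end{lemma}

\noindent\textit{Proof.}
It suffices to treat $p=d$. For larger $p$, repeat every coordinate $\lfloor p/d\rfloor$ times and pad with zeros. This multiplies all distances by one factor in $[1/2,1]$ and preserves the moment bounds.

Let $\mathcal H\subset\{-1,1\}^d$ be the set of rows of a Hadamard matrix. Two rows differ in $d/2$ coordinates. Extend $\mathcal H$ to a maximal set $\mathcal S\subset\{-1,1\}^d$ whose points differ pairwise in at least $d/4$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $d/4$ holds at most a fraction $e^{-d/8}$ of the cube. Maximality then gives $|\mathcal S|\ge e^{d/8}$. We also use the inequality
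\begin{equation}\label{eq:root}
|s-s'|\ge\frac{|s^q-(s')^q|}{q2^{q-1}}\qquad(0\le s,s'\le2).
\end{equation}

\begin{enumerate}
\item \textbf{If $a=1/2$:} Take $\cZ=\mathcal H$ and $\cC=\mathcal S\setminus\mathcal H$. Write $\langle\x,\z\rangle=d^{-1}\sum_kx_kz_k$. Sign vectors satisfy $\|\x-\z\|_q^q=2^{q-1}(1-\langle\x,\z\rangle)$, and $\mathcal H$ is an orthonormal basis for this inner product. For distinct $\x,\y\in\mathcal S$, \eqref{eq:root} gives
\[
\delta_Q(\x,\y)^2\ge\frac1{q^2d}\sum_{\z\in\mathcal H}\langle\x-\y,\z\rangle^2=\frac{\|\x-\y\|_2^2}{q^2d}\ge\frac1{q^2d}.
\]

\item \textbf{If $a<1/2$:} Here $q>2$ and $a=2/q-1/r$. Put $T=d^{1/q}$. Start with $\cC=\mathcal S\setminus\mathcal H$ and $\cZ=\{T\be_1,\dots,T\be_d\}$, where the $\be_k$ are the coordinate vectors. All these points have $\ell_q$ norm $1$. For $l\ne k$ we have $\|T\be_l-T\be_k\|_q^q=2$. For a sign vector $\x$,
\[
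\|\x-T\be_k\|_q^q=1-\frac1d+\Big(1-\frac{x_k}T\Big)^q .
\]
This is at most $2-1/T$ if $x_k=1$. It is at least $2-1/d+q/T\ge2+1/T$ if $x_k=-1$. So, for every pair $\x,\y$ in the statement, the $q$th powers of their distances to $T\be_k$ differ by at least $1/T$ for at least $d/4$ values of $k$. By \eqref{eq:root}, $\delta_Q(\x,\y)\ge1/(q2^qT)$.

Now multiply all points by $d^{1/r-1/q}\le1$. The separation becomes at least $cd^{1/r-2/q}=cd^{-a}$. Under $Q$, each coordinate equals $d^{1/r}$ with probability $1/d$ and is zero otherwise, so its $L^r$ norm is $1$. \hfill$\square$
\end{enumerate}

In Lemma~\ref{lem:code} we have $\cC\subset B_r$, and $Q\in\mathcal Q$ by Jensen's inequality. Take $d$ to be the largest power of two for which the bound $cd^{-a}$ is at least $\gamma$. For small $\gamma$, this $d$ has order $\gamma^{-1/a}$ and $|\cC|\ge e^{d/16}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:margin}}

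\textbf{(i)} Let $Q$ be the empirical law of the inliers. Let $C_1$ be a large constant depending on $q$ and $r$, and put $R=\gamma\{L/(2C_1)\}^a$. By \ref{c:mom}, an inlier satisfies $\E\|\x_i\|_r^2\le1$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\Big\{\int\|\z\|_r^2\,dQ>R^2\Big\}\le R^{-2},\qquad\Pr\{\|\x_i\|_r>R\}\le R^{-2}.
\end{equation}

Suppose that $\int\|\z\|_r^2\,dQ\le R^2$. Among the inliers in $RB_r$, choose a maximal set that is $\gamma/8$-separated in $\delta_Q$. Assign each inlier in $RB_r$ to a chosen point at distance less than $\gamma/8$. This divides these inliers into cells. Apply Theorem~\ref{th:pack}(i) after dividing all points by $R$. For $C_1$ large enough, the number of cells is at most $\exp\{C_1(R/\gamma)^{1/a}\}=e^{L/2}$.

Let $i$ and $j$ lie in one cell. Each outlier contributes at most $\|\x_i-\x_j\|_q^2\le4R^2$ to the sum that defines $\hd_{ij}^2$. Hence
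\[
\hd_{ij}^2\le\delta_Q(\x_i,\x_j)^2+\frac{4R^2K}n\le\frac{\gamma^2}{16}+\frac{4\gamma^2L^{2a}e^{-L}}{(2C_1)^{2a}}<\frac{\gamma^2}4 ,
\]
since $L^{2a}e^{-L}\le1$ and $C_1$ is large. Every member of a cell with more than $K$ members thus has $t_i^{(K)}<\gamma/2$. At most $Ke^{L/2}$ inliers lie in the other cells.

By \ref{c:mom} and \ref{c:out}, the probability in (i) is the same for every inlier. It therefore equals the expected fraction of inliers with $t_i^{(K)}\ge\gamma/2$. By \eqref{eq:markov} and $|\cI|\ge n/2$, it is at most
\[
2R^{-2}+2e^{-L/2}\le C\gamma^{-2}L^{-2a}.
\]

\medskip\noindent\textbf{(ii)} Fix $i\in\cO$ and $j\in\cI$. Condition on $\x_i$ and $\x_j$, and suppose that $\Delta:=\delta_P(\x_i,\x_j)\ge\gamma$. The other $M=|\cI|-1\ge n/2$ inliers are still i.i.d.\ from $P$.

Put $g(\z)=\|\x_i-\z\|_q-\|\x_j-\z\|_q$ and $\nu=\min(r,4)/2\in(1,2]$. We have $|g(\z)-g(\mathbf 0)|\le2\|\z\|_q$. By \ref{c:mom}, the function $\|\z\|_q$ has $L^{2\nu}(P)$ norm at most $1$. Therefore
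\[
\|g\|_{L^{2\nu}(P)}\le|g(\mathbf 0)|+2\le\|g\|_{L^2(P)}+4=\Delta+4\le5\Delta/\gamma .
\]
For $k\in\cI\setminus\{j\}$, the variables $Y_k=g(\x_k)^2/\Delta^2$ thus satisfy $\E Y_k=1$ and $\E Y_k^\nu\le B:=(5/\gamma)^{2\nu}$.

We use $e^{-u}\le1-u+u^\nu$ for $u\ge0$. With $\lambda=(4B)^{-1/(\nu-1)}=c\gamma^\kappa$, Markov's inequality gives
\[
\Pr\Big\{\sum_kY_k\le M/2\Big\}\le\exp\{M(\lambda/2-\lambda+\lambda^\nu B)\}=\exp(-M\lambda/4).
\]
Outside this event, $\hd_{ij}^2\ge M\Delta^2/(2n)\ge\gamma^2/4$.

An outlier has at most $K-1$ fellow outliers, so $t_i^{(K)}\ge\min_{j\in\cI}\hd_{ij}$ for $i\in\cO$. A union bound over the pairs $(i,j)$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:lower}}\label{s:lower}

Let $d$ be the smallest power of two with $e^{d/8}-d\ge2n/(\eta K)$. Then $d\le CL_\eta\le p$. Take $\cC$, $\cZ$ and $Q$ from Lemma~\ref{lem:code}, let $U$ be the uniform law on $\cC$, and put
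\[
P_0=\frac\eta2\,Q+\Big(1-\frac\eta2\Big)U .
\]
For $\x\in\cC$, let $P_\x$ be $P_0$ conditioned on the complement of $\{\x\}$. All these laws are mixtures of $Q$ and point masses in $[-1,1]^p$, so they satisfy the moment bound in \ref{c:mom}. The weight of $Q$ in $P_\x$ is at least $\eta/2$. For every $\y$ in the support of $P_\x$, we therefore have
\begin{equation}\label{eq:sep}
\delta_{P_\x}(\x,\y)\ge\sqrt{\eta/2}\;\delta_Q(\x,\y)\ge c\sqrt\eta\,d^{-a}\ge\gamma ,
\end{equation}
provided the constant $c$ in the theorem is small enough.

Draw $\x_1,\dots,\x_n$ i.i.d.\ from $P_0$, and put $S_\x=\{i:\x_i=\x\}$. Fix $\x\in\cC$ and a set $S$ with $1\le|S|\le K$. Given $S_\x=S$, the observations in $S$ equal $\x$, and the others are i.i.d.\ from $P_\x$. By \eqref{eq:sep}, this conditional law is a model satisfying \ref{c:mom}--\ref{c:sep} with $\cO=S$. The assumption on TPR gives
\[
\E\big(|\widehat\cO\cap S|\ \big|\ S_\x=S\big)\ge\pi|S|.
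\]
The sets $S_\x$, $\x\in\cC$, are disjoint. Summing over $\x$ and $S$, we obtain
\[
\E|\widehat\cO|\ge\pi\sum_{\x\in\cC}\E\big(|S_\x|\,\mathbf 1\{|S_\x|\le K\}\big)=\pi n\Pr\{\x_1\in\cC,\ |S_{\x_1}|\le K\}.
\]
Given $\x_1\in\cC$, the number of other observations equal to $\x_1$ has mean at most $n/|\cC|\le\eta K/2$. It is thus at least $K$ with probability at most $\eta/2$. Hence
\[
{\rm FPR}=\E|\widehat\cO|/n\ge\pi(1-\eta/2)^2\ge(1-\eta)\pi ,
\]
as claimed. \hfill$\blacksquare$

\subsection{Proofs of Corollaries \ref{cor:alg} and \ref{cor:minimax}}

Algorithm~\ref{alg:rank} declares at most $\alpha(n-K)\le\alpha|\cI|$ observations, so ${\rm FPR}\le\alpha$. Since $n\ge6K/\alpha$, it declares at least $K+\alpha n/2$ of them. It therefore declares every outlier when two events occur: all outliers have $t_i^{(K)}\ge\gamma/2$, and at most $\alpha n/2$ inliers do. Theorem~\ref{th:margin}(ii) and \ref{c:sep} bound the probability that the first event fails. By Theorem~\ref{th:margin}(i) and Markov's inequality, the second fails with probability at most $C\alpha^{-1}\gamma^{-2}L^{-2a}$. This proves Corollary~\ref{cor:alg}.

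For the lower bound in Corollary~\ref{cor:minimax}, fix $\eta$ with $(1-\eta)(1-\alpha)>\alpha$. The ratio $L_\eta/L$ is bounded in terms of $\alpha$. Choose $C_\alpha$ large and $c_\alpha$ small. Then Theorem~\ref{th:lower} rules out every $\gamma\le c_\alpha L^{-a}$ whenever $p\ge C_\alpha L$.

For the upper bound, take $\gamma=C_\alpha L^{-a}$. Enlarge $C_\alpha$, if necessary, so that $C_\alpha\ge1$ and the first term in Corollary~\ref{cor:alg} is at most $\alpha/2$. Since $\gamma\ge(\log n)^{-a}$, the second term is at most $n^2\exp\{-cn(\log n)^{-a\kappa}\}$. Choose $n_\alpha$ so that $n/K\ge n_\alpha$ makes this at most $\alpha/2$, and also gives $\gamma\le1$ and $n\ge6K/\alpha$. Then Algorithm~\ref{alg:rank} has ${\rm FPR}\le\alpha$ and ${\rm TPR}\ge1-\alpha$. \hfill$\blacksquare$

\end{document}
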